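# The Least Dimension of Nonexpansive Splittings for Equilibrium Problems and Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an equilibrium problem in $\mathbb R^d$ whose bifunction is a sum of $m\ge2$ monotone bifunctions. We look for a nonexpansive mapping of a Euclidean space whose fixed points yield exact solutions, and which is evaluated deterministically by finitely many calls to the resolvents of the summands. We prove that the least dimension of such a space is $(m-1)d$. The lower bound uses only that the fixed point sets are closed and convex. The evaluation may be nonlinear and discontinuous, may choose its step sizes adaptively, and needs no uniform bound on its number of calls. The bound holds already for minimizing a sum of strongly convex functions. This extends the minimal lifting theorem of Malitsky and Tam (2023), which concerns linear schemes that call each resolvent once. We apply the result to the common solution problem of He, Liu, and Fan (2010).

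## 1. Introduction

In what follows, $H=\mathbb R^d$ with $d\ge1$, the set $C\subset H$ is nonempty, closed, and convex, and $P_C$ is the projection onto it. We write $\operatorname{Fix}(S)$ for the fixed point set of a mapping $S$. For $F:C\times C\to\mathbb R$ and $B:C\to H$, put

$$
\begin{aligned}
\operatorname{EP}(F)&=\{x\in C: F(x,y)\ge0\ \ \forall y\in C\},\\
\operatorname{VI}(C,B)&=\{x\in C:\langle Bx,y-x\rangle\ge0\ \ \forall y\in C\}.
\end{aligned}\tag{1.1}
$$

Under standard monotonicity assumptions, $\operatorname{EP}(F)$ is the fixed point set of the resolvent $T_r^F$; see [1, 2]. S. Takahashi and W. Takahashi [3] combined this resolvent with a viscosity step. He, Liu, and Fan [4] then studied the scheme

$$
x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+\big((1-\beta_n)I-\alpha_nA\big)SP_C(I-s_nB)T^F_{r_n}x_n, \tag{1.2}
$$

where $S$ is nonexpansive, $B$ is relaxed cocoercive, $f$ is a contraction, and $A$ is strongly positive. Their target is the set

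$$
\Omega=\operatorname{Fix}(S)\cap\operatorname{EP}(F)\cap\operatorname{VI}(C,B), \tag{1.3}
$$

which they assume to be nonempty. The scheme rests on one nonexpansive equation, posed in the original space [4, (2.19)]:

$$
x=SP_C(I-sB)T_r^Fx. \tag{1.4}
$$

In [4, Remark 3.3] it is acknowledged that $T_r^F$ is usually hard to compute. The customary remedy is to write

$$
F=F_1+\cdots+F_m \tag{1.5}
$$

and to use only the resolvents of the summands. For $m=2$, the Douglas–Rachford method [5, 6] does this without leaving $H$. We ask how far (1.4) can be improved in this direction: in how small a space can a nonexpansive equation replace it?

The answer is known for *linear* schemes, which are built from resolvents, vector additions, and multiplications by fixed scalars. Ryu [7] proved that no such scheme acts on $H$ when $m=3$. Malitsky and Tam [8] proved that a linear scheme calling each resolvent exactly once needs $m-1$ copies of $H$, and that this number is attained. Their theorem was extended to unequal step sizes and linear compositions in [9], and to forward evaluations in [10]; see also [11].

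These lower bounds are obtained from the coefficient matrices of the scheme. They do not apply to line searches, safeguards, projections onto computed half-spaces, or inner loops with stopping tests. Nor can one simply count variables, since a space-filling curve stores any number of vectors in one real number.

In this paper we show that none of these devices saves a single coordinate, as long as the fixed point sets are closed and convex. More precisely, every deterministic exact formulation of this kind, evaluated by finitely many calls, has an instance whose fixed point set has dimension at least $(m-1)d$. We prove this for strongly convex minimization, allowing also linear compositions, function values, and one subgradient per point (Theorem 3.1 and Corollary 3.2). We then obtain the exact least dimension for problem (1.3) with $m\ge2$ summands (Theorems 4.1 and 4.2).

The notion of a fixed point encoding is due to Ryu [7]. Modifying an instance away from the queried points is the resisting oracle idea of Nemirovsky and Yudin [12]. Dimension bounds for convex solution sets also occur, in a different model, in computable analysis [13, 14]. The upper bound is an adaptation of known splittings [15, 16]; our contribution is the lower bound.

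## 2. Preliminaries

All bifunctions are assumed to satisfy the following conditions, for all $x,y,z\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

A mapping $B:C\to H$ is *relaxed $(\mu,\nu)$-cocoercive* if

$$
\langle Bx-By,x-y\rangle\ge-\mu\|Bx-By\|^2+\nu\|x-y\|^2\qquad\forall x,y\in C. \tag{2.1}
$$

If it is also $\lambda$-Lipschitz, then expanding the square shows that $I-sB$ is a strict contraction for $0<s<2(\nu-\mu\lambda^2)/\lambda^2$. We denote the closed ball with center $c$ and radius $r$ by $\mathbb B(c,r)$. The dimension of a convex set is that of its affine hull.

**Lemma 2.1** (see [1, 2]). *For $w\in H$ and $r>0$, there is exactly one point $y=T_r^Fw\in C$ such that*

$$
F(y,\eta)+\tfrac1r\langle\eta-y,y-w\rangle\ge0\qquad\forall\eta\in C. \tag{2.2}
$$

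If $C=H$ and $F(x,y)=f(y)-f(x)$ with $f:H\to\mathbb R$ convex, then (A1)–(A4) hold. In this case $\operatorname{EP}(F)=\arg\min f$ and $T_r^F=\operatorname{prox}_{rf}$.

**Lemma 2.2** (see [17, Theorem 23.8]). *If finitely many proper convex functions on $\mathbb R^d$ have the same effective domain, then the subdifferential of their sum is the sum of their subdifferentials.*

**Lemma 2.3** (Lebesgue; see [18, Chapter IV]). *Suppose that $[0,1]^N$ is covered by finitely many relatively open sets, and that no point belongs to more than $N$ of them. Then one of the sets meets two opposite faces of the cube.*

We now specify the formulations to which the lower bound applies.

**Definition 2.4.** Let a class of instances and a list of permitted calls be given. Let $X$ be a real normed space, whose elements are called *states*.

A *procedure on $X$* receives $z\in X$ and makes calls, each determined by $z$ and the preceding answers. For every state and every instance, it stops after finitely many calls. It then either rejects $z$, or accepts $z$ and possibly outputs a point. The decision and the output are determined by $z$ and the answers. The sequence of calls and answers is the *run at $z$*. We write $Z$ for the set of states accepted on a given instance.

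1. The procedure is an *encoding* if, on every instance, $Z$ is nonempty, closed, and convex, and every accepted state produces a solution as output.
2. The procedure is a *test* for a property if $Z$ is nonempty, closed, and convex on the instances with that property, and is empty on the others.

The *dimension* of the procedure is $\dim X$.

No continuity, measurability, or computability is required. The number of calls may depend on the state and on the instance.

**Example 2.5.** Suppose that a mapping $W:\mathbb R^D\to\mathbb R^D$ and a solution mapping $R:\mathbb R^D\to H$ are evaluated by finitely many calls. Suppose also that, on every instance, $\operatorname{Fix}(W)\neq\emptyset$ and $R$ maps $\operatorname{Fix}(W)$ into the solution set. Accept $z$ when $Wz=z$, and then output $Rz$.

This is an encoding whenever $W$ is nonexpansive, or only quasi-nonexpansive, because its fixed point set is then closed and convex. The inner product for which this holds may depend on the instance.

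The next lemma is the topological part of our argument.

**Lemma 2.6.** *Let $Q\subset\mathbb R^N$ be a closed $N$-dimensional cube contained in the closure of a set $P\subset\mathbb R^N$. Let $a:P\to\mathbb R^D$ be any bounded mapping, where $D<N$. Then there is $z\in\mathbb R^D$ such that uncountably many $u\in Q$ satisfy*

$$
z\in\overline{\operatorname{conv}}\,\{a(v):v\in P,\ \|v-u\|<\varepsilon\}\qquad\forall\varepsilon>0. \tag{2.3}
$$

*Proof.* We may take $Q=[0,1]^N$. Cover $Q$ by finitely many open balls of radius $1/n$ with centers in $P$. A subordinate partition of unity gives a continuous mapping $\phi_n:Q\to\mathbb R^D$ with

$$
\phi_n(u)\in\operatorname{conv}\{a(v):v\in P,\ \|v-u\|<1/n\}. \tag{2.4}
$$

Since $\mathbb R^D$ has covering dimension $D$, it has an open cover by sets of diameter less than $1/n$ in which no point is covered more than $D+1\le N$ times. The connected components of their preimages under $\phi_n$ are relatively open in $Q$. They cover $Q$ with multiplicity at most $N$. Applying Lemma 2.3 to a finite subcover, we find a connected set $\Gamma_n\subset Q$ which meets two opposite faces and satisfies $\operatorname{diam}\phi_n(\Gamma_n)<1/n$.

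Pass to a subsequence along which the two faces are the same, say $u_1=0$ and $u_1=1$, and the sets $\phi_n(\Gamma_n)$ converge to a point $z$. Given $t\in[0,1]$, choose $u^n\in\Gamma_n$ with first coordinate $t$, and let $u$ be a cluster point of $\{u^n\}$. Since $\phi_n(u^n)\to z$, relation (2.4) gives (2.3). Different values of $t$ give different points $u$. ∎

## 3. Main Results

Fix nonzero linear mappings $L_j:H\to\mathbb R^{d_j}$, $j=1,\dots,m$, which are known to the procedure. We consider the problem

$$
\min_{x\in H}\ \sum_{j=1}^m f_j(L_jx). \tag{3.1}
$$

An *instance* consists of functions $f_j:\mathbb R^{d_j}\to\mathbb R$ for which $f_j-\frac18\|\cdot\|^2$ is convex, together with arbitrary selections $\xi_j(y)\in\partial f_j(y)$. Two kinds of calls are permitted:

- a *proximal call* $(j,w,r)$, with any $r>0$, returns $\operatorname{prox}_{rf_j}(w)$;
- a *first-order call* $(j,w)$ returns $f_j(w)$ and $\xi_j(w)$.

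Put

$$
U=\Big\{u=(u_1,\dots,u_m)\in\prod_{j}\mathbb R^{d_j}:\ \sum_jL_j^*u_j=0\Big\},\qquad N=\dim U. \tag{3.2}
$$

By the sum and chain rules for finite convex functions, $0$ solves (3.1) if and only if $U$ meets $\prod_j\partial f_j(0)$. We show that even confirming this one proposed solution requires dimension $N$.

**Theorem 3.1.** *For every test of the property "$0$ solves (3.1)", on any real normed space $X$, there is an instance with this property for which $\dim Z\ge N$. In particular, $\dim X\ge N$. Moreover, a test of dimension $N$ exists.*

*Proof.* For the last assertion, take $X=U$ and accept $u$ when $\operatorname{prox}_{f_j}(u_j)=0$ for all $j$. Then $Z=U\cap\prod_j\partial f_j(0)$, as required.

For the lower bound, fix a test and assume that $N\ge1$. We say that a proximal call $(j,w,r)$ with answer $y$ *records* the pair $(y,(w-y)/r)$ for the index $j$. A first-order call $(j,w)$ records $(w,\xi_j(w))$. The first entry of a recorded pair is an *inspected point*.

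Recall that $y=\operatorname{prox}_{rf_j}(w)$ is equivalent to $(w-y)/r\in\partial f_j(y)$. Induction on the calls therefore gives the following principle.

**(R)** A run is unchanged on a second instance, provided that all its recorded pairs lie in the graphs of the corresponding new subdifferentials and all its first-order calls receive the same answers.

*Step 1. We construct a family of instances.*

Choose $h\in H$ with $L_jh\ne0$ for all $j$. Put $\omega_j=L_jh/\|L_jh\|$ and $\omega=(\omega_1,\dots,\omega_m)$. We note that

$$
u,v\in U,\quad v_j\in\mathbb B(u_j-\omega_j,1)\ \ \forall j\qquad\Longrightarrow\qquad v=u. \tag{3.3}
$$

Indeed, the inclusions give $2\langle v_j-u_j,\omega_j\rangle\le-\|v_j-u_j\|^2$, whereas

$$
\sum_j\|L_jh\|\langle v_j-u_j,\omega_j\rangle=\Big\langle\sum_jL_j^*(v_j-u_j),h\Big\rangle=0 .
$$

Fix a smooth function $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Choose $K\ge1$ such that, on each $\mathbb R^{d_j}$ and for every vector $c$, the Hessian of $y\mapsto\chi(\|y\|)\langle c,y\rangle$ has norm at most $K\|c\|$. Put $\theta=1/(6K)$.

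A *name* of $u\in U$ is a sequence $b=(b_i)_{i\ge0}$ of rational points of $\prod_j\mathbb R^{d_j}$ such that

$$
\|b_i-(u-\omega)\|<\theta2^{-i}\qquad\forall i\ge0. \tag{3.4}
$$

Write $b_{i,j}$ for the $j$th component of $b_i$, and define

$$
f_j^b(y)=\|y\|+\tfrac12\|y\|^2+\langle b_{0,j},y\rangle+\sum_{i\ge0}\chi(2^i\|y\|)\,\langle b_{i+1,j}-b_{i,j},y\rangle. \tag{3.5}
$$

Let $f_j^{b,k}$ be the truncation in which the sum is restricted to $i<k$. It depends only on $(b_0,\dots,b_k)$, and

$$
f_j^b(y)=f_j^{b,k}(y)\qquad\text{whenever }\|y\|\ge2^{-k}. \tag{3.6}
$$

The Hessian of the $i$th term of the sum vanishes outside the annulus $2^{-i-1}<\|y\|<2^{-i}$. By (3.4), its norm is at most $K2^i\cdot\frac32\theta2^{-i}=\frac14$. The annuli are disjoint, so $f_j^{b,k}-\frac38\|\cdot\|^2$ is convex. Passing to the pointwise limit, we see that $f_j^b-\frac38\|\cdot\|^2$ is convex.

The function $f_j^b$ is smooth away from $0$. If $2^{-i-1}\le\|y\|\le2^{-i}$, the last two terms of (3.5) add up to $\langle c,y\rangle$, where $c$ lies on the segment between $b_{i,j}$ and $b_{i+1,j}$. Hence the directional derivative of $f_j^b$ at $0$ is $y\mapsto\|y\|+\langle u_j-\omega_j,y\rangle$. Thus

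$$
f_j^b(0)=0,\qquad\partial f_j^b(0)=\mathbb B(u_j-\omega_j,1). \tag{3.7}
$$

Set $\xi_j(0)=b_{0,j}$, which is an interior point of this ball. This defines an instance $f^b$. Since $u_j\in\partial f_j^b(0)$ for all $j$, the point $0$ is its solution.

*Step 2. We show that, for each $z\in X$, the set*

$$
E(z)=\{u\in U:\ z\text{ is accepted on }f^b\text{ for some name }b\text{ of }u\} \tag{3.8}
$$

*is countable.*

There are only countably many truncations. By (3.6), the answer to a proximal call on $f^b$ is either $0$ or the answer for some truncation. The same holds for a first-order call at a nonzero point, with only the second alternative needed. A first-order call at $0$ returns $0$ and a rational vector.

Thus each fixed call has only countably many answers as $b$ ranges over all names of all points of $U$. By induction, the runs at $z$ on all these instances involve only countably many calls. It therefore suffices to prove that, if $z$ is accepted on $f^b$ and $b$ names $u$, then for every $j$

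$$
u_j=w/r\quad\text{for some proximal call }(j,w,r)\text{ of this run}. \tag{3.9}
$$

Let $\mathcal R_j$ be the finite set of pairs recorded for the index $j$, with $(0,b_{0,j})$ added. Define

$$
\hat f_j(y')=\max_{(y,v)\in\mathcal R_j}\Big\{f_j^b(y)+\langle v,y'-y\rangle+\tfrac14\|y'-y\|^2\Big\}. \tag{3.10}
$$

Since $f_j^b-\frac38\|\cdot\|^2$ is convex, the expression in braces is at most $f_j^b(y')$, with equality exactly when $y'=y$. Consequently, $\hat f_j(y)=f_j^b(y)$ and $v\in\partial\hat f_j(y)$ for every $(y,v)\in\mathcal R_j$. Moreover,

$$
\partial\hat f_j(0)=\operatorname{conv}\{v:(0,v)\in\mathcal R_j\}\subset\mathbb B(u_j-\omega_j,1). \tag{3.11}
$$

Choose selections for the $\hat f_j$ that agree with the old ones at the first-order calls of the run. This gives an instance $\hat f$, and (R) shows that $z$ is accepted on it. By the definition of a test, $0$ is its solution. Hence $U$ meets $\prod_j\partial\hat f_j(0)$, and (3.3) forces $u_j\in\partial\hat f_j(0)$ for every $j$.

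The point $u_j$ is an extreme point of the ball in (3.11), so $(0,u_j)\in\mathcal R_j$. As $u_j\ne b_{0,j}$, this pair was recorded by a proximal call with answer $0$. This proves (3.9).

*Step 3. We construct one instance that reproduces many runs.*

For $\rho>0$, let $\psi_\rho(t)=t\max\{1-t/\rho,0\}^2$. Given a name $b$ of $u$, put

$$
g_j^{b,\rho}(y)=f_j^b(y)+\tfrac\rho8\,\psi_\rho(\|y\|). \tag{3.12}
$$

The function $\psi_\rho(t)+2t^2/\rho$ equals $t+t^3/\rho^2$ on $[0,\rho]$ and $2t^2/\rho$ on $[\rho,\infty)$. It is continuously differentiable, convex, and increasing. Hence $\frac\rho8\psi_\rho(\|\cdot\|)+\frac14\|\cdot\|^2$ is convex, and so is $g_j^{b,\rho}-\frac18\|\cdot\|^2$.

Furthermore, $g_j^{b,\rho}(y)=f_j^b(y)$ for $\|y\|\ge\rho$, and

$$
g_j^{b,\rho}(0)=0,\qquad\partial g_j^{b,\rho}(0)=\mathbb B\big(u_j-\omega_j,1+\tfrac\rho8\big). \tag{3.13}
$$

With the selections $\xi_j(0)=b_{0,j}$, we obtain an instance $g^{b,\rho}$ whose solution is $0$. It has the following property.

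**(T)** Let $b'$ be a name of $v\in U$ with $b_i'=b_i$ for $0\le i\le k$. Suppose that $\rho\le2^{-k}$ and $\|v-u\|\le\rho/8$. If a run on $f^{b'}$ inspects no point with $0<\|y\|\le2^{-k}$, then it is unchanged on $g^{b,\rho}$.

Indeed, by (3.6), the two instances coincide on the open set $\{\|y\|>2^{-k}\}$. At $0$ they have the same values and the same selections. Finally, $\partial f_j^{b'}(0)\subset\partial g_j^{b,\rho}(0)$ by (3.7) and (3.13). Thus (R) applies.

*Step 4. We select a somewhere dense family of accepted states.*

For each $v\in U$, choose a name $b(v)$ and a state $a(v)$ accepted on $f^{b(v)}$. The run at $a(v)$ is finite. We may therefore choose an integer $k(v)\ge\|a(v)\|$ such that it inspects no point with $0<\|y\|\le2^{-k(v)}$.

The integer $k(v)$ and the initial segment $(b_0(v),\dots,b_{k(v)}(v))$ take only countably many values. By Baire's theorem, they have constant values $k$ and $\sigma=(\sigma_0,\dots,\sigma_k)$ on a set $P\subset U$ whose closure has nonempty interior in $U$. The set

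$$
O=\{u\in U:\ \|\sigma_i-(u-\omega)\|<\theta2^{-i}\ \text{ for }0\le i\le k\}
$$

is open in $U$ and contains $P$. Each of its points has a name beginning with $\sigma$.

Choose $u^0\in P$ in the interior of $\overline P$, and replace $P$ by its part at distance less than $2^{-k}/8$ from $u^0$. There is still a closed $N$-dimensional cube $Q\subset\overline P\cap O$.

By (T), all the states $a(v)$ with $v\in P$ are accepted on the single instance

$$
g^*=g^{b(u^0),\,2^{-k}}. \tag{3.14}
$$

*Step 5. We show that $\dim Z\ge N$ on the instance $g^*$.*

Suppose not. Then $a:P\to X$ is a bounded mapping into an affine subspace of dimension less than $N$. By Lemma 2.6, there is a state $z$ for which (2.3) holds at uncountably many $u\in Q$. We claim that every such $u$ belongs to $E(z)$, contrary to Step 2.

Take a name $b$ of $u$ beginning with $\sigma$. The run at $z$ on $f^b$ is finite. Hence there is $k'\ge k$ such that it inspects no point with $0<\|y\|\le2^{-k'}$. Put $\rho=2^{-k'}$.

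First apply (T), with the index $k$, to the names $b(v)$. It shows that $a(v)$ is accepted on $g^{b,\rho}$ whenever $v\in P$ and $\|v-u\|<\rho/8$. The set of states accepted on $g^{b,\rho}$ is closed and convex, so (2.3) shows that it contains $z$.

Next apply (T) with the index $k'$ and with $b'=b$. It shows that the runs at $z$ on $f^b$ and on $g^{b,\rho}$ are identical. Thus $z$ is accepted on $f^b$, that is, $u\in E(z)$. This is the required contradiction. ∎

**Corollary 3.2.** *Assume that $\bigcap_j\ker L_j=\{0\}$. For every encoding of problem (3.1), there is an instance on which*

$$
\dim Z\ge d_1+\cdots+d_m-d. \tag{3.15}
$$

*In particular, every encoding of $\min_x\sum_{j=1}^mf_j(x)$ on $\mathbb R^d$ has dimension at least $(m-1)d$.*

*Proof.* Here $N=\sum_jd_j-d$, and every instance has a unique solution. Modify the encoding so that it accepts only when its output is $0$. The accepted set is unchanged if the solution is $0$, and is empty otherwise. Theorem 3.1 applies to this test. ∎

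**Remark 3.3.** For $H=\mathbb R^d$, Corollary 3.2 contains the lower bound [8, Theorem 3.3]. Consider a scheme of the kind studied there, and an instance with unique solution $x^*$. By [8, Lemma 3.1 and Proposition 3.2], a state $z$ is fixed exactly when $z$, $x^*$, and some element of $\prod_j\partial f_j(x^*)$ satisfy a certain linear system. The fixed point set is therefore convex. It is closed because the scheme is continuous.

Ryu's theorem [7] on three operators allows repeated calls in a linear scheme and makes no convexity assumption. Neither it nor Corollary 3.2 contains the other.

**Remark 3.4.** The smaller liftings in [10] use forward evaluations of single-valued operators. Corollary 3.2 shows that an arbitrary subgradient selection gives no such saving for nonsmooth functions. For general $L_j$, we do not claim that (3.15) is attained by an encoding. For $L_j=I$ and $m\ge2$, it is attained in the next section.

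## 4. Applications

We return to problem (1.3), with $F=F_1+\cdots+F_m$ and $m\ge2$. Each $F_j$ satisfies (A1)–(A4), and $S:C\to H$ is nonexpansive. The permitted calls are to $S$, $B$, $P_C$, the values of the $F_j$, and the resolvents $T_r^{F_j}$ with any $r>0$.

The first theorem covers the relaxed cocoercive mappings of [4]. It also covers $B=0$, which gives the problem solved by the iteration in [4, Theorem 4.1].

**Theorem 4.1.** *Fix $s>0$ and $m\ge2$. Consider all the above instances for which $I-sB$ is nonexpansive and $\Omega\ne\emptyset$. The least dimension of an encoding of the problem of finding a point of $\Omega$ is $(m-1)d$. It is attained by a nonexpansive mapping of $H^{m-1}$ which calls $S$, $B$, $P_C$, and each resolvent once.*

*Proof.* For the lower bound, take $C=H$, $S=I$, $B=0$, and $F_j(x,y)=f_j(y)-f_j(x)$. Every permitted call can then be simulated by the calls of Section 3, and Corollary 3.2 applies.

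For the upper bound, we use the Davis–Yin splitting [15] in the reduced product space of [16]. Put $\ell=m-1$, and define $G_1=I-S$ and $G_2=I-P_C(I-sB)$ on $C$. Their zero sets are $\operatorname{Fix}(S)$ and $\operatorname{VI}(C,B)$, respectively. For $z=(z_1,\dots,z_\ell)\in H^\ell$, define

$$
\begin{aligned}
x&=T^{F_m}_{1/\ell}\Big(\frac1\ell\sum_{j=1}^{\ell}z_j\Big),& e&=\tfrac14(G_1x+G_2x),\\
y_j&=T_1^{F_j}(2x-z_j-e),&(Wz)_j&=z_j+y_j-x.
\end{aligned}\tag{4.1}
$$

For $x\in C$, let

$$
M_jx=\{v\in H:F_j(x,y)\ge\langle v,y-x\rangle\ \ \forall y\in C\}.
$$

The operators $M_j$ are monotone by (A2), and $y=T_r^{F_j}w$ is equivalent to $(w-y)/r\in M_jy$. By (A1), (A4), and Lemma 2.2,

$$
x\in\operatorname{EP}(F)\iff0\in M_1x+\cdots+M_mx. \tag{4.2}
$$

First we prove that $W$ is nonexpansive. With $w_j=y_j-x$, formulas (4.1) give

$$
\sum_{j=1}^\ell(z_j-x)\in M_mx,\qquad x-z_j-e-w_j\in M_j(x+w_j). \tag{4.3}
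$$

Let $\Delta$ denote the difference between the quantities computed from two states. Adding the monotonicity inequalities for (4.3), we get

$$
\sum_{j=1}^\ell\Big(\langle\Delta z_j,\Delta w_j\rangle+\|\Delta w_j\|^2+\langle\Delta e,\Delta x+\Delta w_j\rangle\Big)\le0 .
$$

It follows that

$$
\begin{aligned}
\|\Delta Wz\|^2&\le\|\Delta z\|^2-\sum_{j=1}^\ell\Big(\|\Delta w_j\|^2+2\langle\Delta e,\Delta x+\Delta w_j\rangle\Big)\\
&\le\|\Delta z\|^2+\ell\big(\|\Delta e\|^2-2\langle\Delta e,\Delta x\rangle\big).
\end{aligned}
$$

Put $\delta^2=\|\Delta G_1x\|^2+\|\Delta G_2x\|^2$. Since $I-G_i$ is nonexpansive, we have $2\langle\Delta G_ix,\Delta x\rangle\ge\|\Delta G_ix\|^2$. Hence $2\langle\Delta e,\Delta x\rangle\ge\delta^2/4$, while $\|\Delta e\|^2\le\delta^2/8$. Therefore

$$
\|\Delta Wz\|^2\le\|\Delta z\|^2-\tfrac\ell8\,\delta^2. \tag{4.4}
$$

Next, let $q\in\Omega$. By (4.2), there are $v_j\in M_jq$ with $\sum_{j=1}^m v_j=0$. At the state $z^*$ given by $z_j^*=q-v_j$, formulas (4.1) yield $x=q$, $e=0$, and $y_j=q$. So $Wz^*=z^*$.

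Finally, let $z$ be any fixed point of $W$. Applying (4.4) to $z$ and $z^*$ gives $G_1x=G_2x=0$. Then $e=0$ and all $w_j=0$, so (4.2) and (4.3) give $x\in\operatorname{EP}(F)$. Thus $x\in\Omega$, and Example 2.5 yields an encoding with output $x$. ∎

Without the assumption $\Omega\neq\emptyset$, a solution of (1.4) need not lie in $\Omega$. For example, take $C=H$, $F=0$, $B=\lambda I$, and $S\equiv c\ne0$. Then $c$ solves (1.4), although $\Omega=\emptyset$. The next theorem gives the cost of removing that assumption while keeping the hypotheses of [4] on $B$.

**Theorem 4.2.** *Let $m\ge2$, and fix $\mu,\nu,\lambda>0$ with $\mu\lambda^2<\nu\le\mu\lambda^2+\lambda$. Consider all the above instances in which $B$ is $\lambda$-Lipschitz and relaxed $(\mu,\nu)$-cocoercive. The least dimension of a test for the property $\Omega\ne\emptyset$ is $(m-1)d$.*

*Proof.* Take $C=H$, $S=I$, $B=\lambda I$, and $F_j(x,y)=f_j(y)-f_j(x)$. The mapping $B$ satisfies (2.1), and $\operatorname{VI}(C,B)=\{0\}$. Thus $\Omega\ne\emptyset$ exactly when $0$ minimizes $\sum_jf_j$. Theorem 3.1 gives the lower bound.

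Conversely, use (4.1) with $s=(\nu-\mu\lambda^2)/\lambda^2$, and accept $z$ when $Wz=z$ and $G_1x=G_2x=0$. By (4.2) and (4.3), acceptance implies $x\in\Omega$. If $\Omega\ne\emptyset$, the preceding proof shows that the accepted set is $\operatorname{Fix}(W)$, which is nonempty, closed, and convex. ∎

**Remark 4.3.** The mappings $B$ in Theorem 4.2 are strongly monotone, so $\operatorname{VI}(C,B)$ is a singleton, as Saeidi [19] observed. If $\Omega\ne\emptyset$ is assumed, the contraction $P_C(I-sB)P_C$ is therefore already an encoding of dimension $d$, and it never uses $F$. Verifying that assumption requires dimension $(m-1)d$. In particular, for $m\ge3$, no nonexpansive mapping of $H$ evaluated deterministically by finitely many permitted calls has fixed point set $\Omega$ on all the instances of Theorem 4.2.

**Remark 4.4.** Convexity cannot be omitted from Definition 2.4. Let $\pi:\mathbb R\to H^{m-1}$ be a continuous surjection, and let $W$ be as in Theorem 4.1. The continuous mapping

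$$
t\longmapsto t+\|W\pi(t)-\pi(t)\|
$$

acts on the real line. Its fixed point set is closed and nonempty, and each of its fixed points yields a solution.

Finiteness of the runs matters as well: the resolvent $T_r^F$ of the whole sum is an encoding of $\operatorname{EP}(F)$ of dimension $d$. Accordingly, our bounds say nothing about methods that have no exact fixed point formulation, such as incremental methods with vanishing steps.

## References

[1] E. Blum and W. Oettli, "From optimization and variational inequalities to equilibrium problems," *The Mathematics Student*, vol. 63, pp. 123–145, 1994.

[2] P. L. Combettes and S. A. Hirstoaga, "Equilibrium programming in Hilbert spaces," *Journal of Nonlinear and Convex Analysis*, vol. 6, pp. 117–136, 2005.

[3] S. Takahashi and W. Takahashi, "Viscosity approximation methods for equilibrium problems and fixed point problems in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 331, pp. 506–515, 2007.

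[4] H. He, S. Liu, and Q. Fan, "Some iterative methods for solving equilibrium problems and optimization problems," *Journal of Inequalities and Applications*, vol. 2010, Article ID 943275, 2010.

[5] P.-L. Lions and B. Mercier, "Splitting algorithms for the sum of two nonlinear operators," *SIAM Journal on Numerical Analysis*, vol. 16, pp. 964–979, 1979.

[6] L. M. Briceño-Arias, "A Douglas–Rachford splitting method for solving equilibrium problems," *Nonlinear Analysis*, vol. 75, 2012; arXiv:1110.1670.

[7] E. K. Ryu, "Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting," *Mathematical Programming*, vol. 182, pp. 233–273, 2020.

[8] Y. Malitsky and M. K. Tam, "Resolvent splitting for sums of monotone operators with minimal lifting," *Mathematical Programming*, vol. 201, pp. 231–262, 2023. Statement numbers refer to arXiv:2108.02897.

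[9] F. J. Aragón-Artacho, R. I. Boţ, and D. Torregrosa-Belén, "A primal-dual splitting algorithm for composite monotone inclusions with minimal lifting," *Numerical Algorithms*, vol. 93, pp. 103–130, 2023.

[10] M. Morin, S. Banert, and P. Giselsson, "Frugal splitting operators: representation, minimal lifting, and convergence," *SIAM Journal on Optimization*, vol. 34, 2024; arXiv:2206.11177.

[11] F. Xue and H. Zhang, "A frugal primal-dual splitting with minimal lifting over arbitrary rooted trees," arXiv:2607.18932, 2026.

[12] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[13] S. Le Roux and A. Pauly, "Finite choice, convex choice and finding roots," *Logical Methods in Computer Science*, vol. 11, no. 4, 2015.

[14] E. Neumann, "Computational problems in metric fixed point theory and their Weihrauch degrees," *Logical Methods in Computer Science*, vol. 11, no. 4, 2015.

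[15] D. Davis and W. Yin, "A three-operator splitting scheme and its optimization applications," *Set-Valued and Variational Analysis*, vol. 25, pp. 829–858, 2017.

[16] R. Campoy, "A product space reformulation with reduced dimension for splitting algorithms," *Computational Optimization and Applications*, vol. 83, pp. 319–348, 2022.

[17] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[18] W. Hurewicz and H. Wallman, *Dimension Theory*, Princeton University Press, 1941.

[19] S. Saeidi, "Comments on relaxed $(\gamma,r)$-cocoercive mappings," *International Journal of Nonlinear Analysis and Applications*, vol. 1, no. 1, pp. 54–57, 2010.
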